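# The price of positivity for kernel density estimation on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how the accuracy of the best kernel density estimator on the $d$-dimensional torus depends on a bound $M$ for the $L_1$ norm of the kernel. The case $M=1$ is that of nonnegative kernels, and no shape is imposed. First let $d$ be fixed, and let the Fourier coefficients of the density have exact order $\prod_s(1+|j_s|)^{-\beta-1/2}$, with $0<\beta\le2$. Then the least mean integrated squared error is $n^{-2\beta/(2\beta+D)+o(1)}$, where $D=D_d(M)$ is the value of an extremal problem for signed measures. In two dimensions $D=1+1/\lfloor (M+1)/2\rfloor$, so the rate jumps at each odd integer $M\geq3$. Next let $d$ be arbitrary, and let the density be a smooth, weakly dependent Markov field of bounded degree, with mean resultant lengths bounded away from zero. For $M\le e^d$, a fixed accuracy in total variation needs exactly $\{d/\log(eM)\}^{d/4}$ observations, up to a factor $e^{O(d)}$. The error of the best nonnegative kernel has order $\min\{1,\sqrt d\,n^{-2/(d+4)}\}$, uniformly in $n$ and $d$. For independent, identically distributed coordinates we find its exact limit in the critical range of sample sizes.

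**Key words and phrases:** Bona fide estimators, curse of dimensionality, effective dimension, extrapolation, Markov fields, mixed smoothness, negative kernels, toroidal data, total variation

## 1. Introduction

A *toroidal* observation is a vector of $d$ angles. The dimension is two for the dihedral angles at one residue of a protein, and it is large when a whole peptide is recorded. Anyone who estimates the density of such data by the kernel method has to decide whether the kernel may take negative values. A nonnegative, or *bona fide*, kernel always returns a density, while a signed kernel can have less bias.

Di Marzio et al. (2011) set up kernel estimation on the torus, using products of univariate kernels whose $L_1$ norms stay bounded. They hold that negative values are justified only by a faster rate. They compare kernels on the circle, and expect the comparison to be much the same in higher dimensions. They also point out that one could optimize over all the Fourier coefficients of the kernel, which leaves the product class. This raises the question of what positivity costs when the kernel is otherwise free, and of how much negative mass removes that cost.

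The classical answer is *saturation*. Nonnegative kernels cannot exploit more than two derivatives (Epanechnikov, 1969; Devroye and Penrod, 1984; Holmström and Klemelä, 1992), whereas signed kernels can (Watson and Leadbetter, 1963; Tsuruta, 2026). This theory has $d$ fixed, and its lower bounds for nonnegative kernels concern rescalings of a kernel shape. Series and reproducing kernel methods are known to exploit mixed smoothness (Kazashi and Nobile, 2021). It is also known that de la Vallée Poussin kernels for hyperbolic crosses cannot be bounded in $L_1$ (see Dũng et al., 2018).

Concerning large $d$, Epanechnikov (1969), Silverman (1986) and Scott and Wand (1991) tabulated required sample sizes for particular kernels. McDonald (2017) studied minimax risks in growing dimension, and Biroli and Mézard (2024) analysed isotropic kernels when $n$ is exponential in $d$. We know of no earlier work that gives the rate, or the required sample size, as a function of the norm of the kernel.

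In this paper we obtain both, with matching bounds over all kernels. The cost of positivity goes well beyond saturation. For example, on the circle the optimal kernel for a wrapped exponential density is itself nonnegative. For the product of two such densities, the best rate is, up to $n^{o(1)}$,

$$n^{-1/3}\ \ (1\le M<3),\qquad n^{-2/5}\ \ (3\le M<5),\qquad n^{-3/7}\ \ (5\le M<7),\quad\ldots$$

and no finite $M$ reaches the unrestricted rate $n^{-1/2}$. For the $d$-fold product of a non-uniform von Mises density, a fixed accuracy in total variation costs $d^{d/4}e^{O(d)}$ observations with the best nonnegative kernel, but only $e^{O(d)}$ with a signed one.

Section 2 defines the kernels and the populations. Section 3 gives the rates in fixed dimension. Section 4 gives the exchange between negative mass and sample size in arbitrary dimension. Section 5 contains sharper results for bona fide kernels. Proofs are collected in the Appendix.

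## 2. Kernels and populations

Integrals, norms, densities and volumes $|A|$ on $\mathbb T^d=[-\pi,\pi)^d$ refer to the uniform probability measure. Let $\boldsymbol\Theta,\boldsymbol\Theta_1,\dots,\boldsymbol\Theta_n$ be independent with density $f$, and let $\Theta_s$ be the $s$th coordinate of $\boldsymbol\Theta$. The positive constants $c,C$ may change from line to line.

**Definition 1.** *For $M\ge1$, let $\mathcal K_M$ be the set of real functions $K$ on $\mathbb T^d$ with $\int K=1$ and $\int|K|\le M$. The estimator with kernel $K$ is $\hat f_K:=n^{-1}\sum_{\ell=1}^nK(\cdot-\boldsymbol\Theta_\ell)$.*

Thus $\mathcal K_1$ is the set of all densities, and a kernel in $\mathcal K_M$ has negative mass at most $(M-1)/2$. We use the two risks

$$\mathsf{MISE}_n(K):=\mathsf E\|\hat f_K-f\|_2^2,\qquad \mathsf{TV}_n(K):=\tfrac12\mathsf E\|\hat f_K-f\|_1 .$$

If $c_{\boldsymbol j}$ and $\gamma_{\boldsymbol j}$ are the Fourier coefficients of $f\in L_2$ and $K$, then

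$$\mathsf{MISE}_n(K)=\sum_{\boldsymbol j\in\mathbb Z^d}|1-\gamma_{\boldsymbol j}|^2|c_{\boldsymbol j}|^2+\frac{\|K\|_2^2-\|K*f\|_2^2}{n}. \tag{2.1}$$

For every density $f$, the Cauchy–Schwarz inequality gives

$$2\,\mathsf{TV}_n(K)\le\|K*f-f\|_1+\|K\|_2/\sqrt n. \tag{2.2}$$

In all our lower bounds the kernel may depend on $f$ and $n$.

**Definition 2. (Mixed order)** *The density $f$ has mixed order $\beta>0$ if $|c_{\boldsymbol j}|\prod_s(1+|j_s|)^{\beta+1/2}$ is bounded away from zero and infinity on $\mathbb Z^d$.*

Products of wrapped exponential densities have $\beta=1/2$, and products of wrapped Laplace densities have $\beta=3/2$. Independence of the coordinates is not required.

**Definition 3. (Regular field)** *The density $f$ is a regular field with constant $L\ge1$ if:*

*i) $f(\boldsymbol\theta)\propto\exp\{\sum_sV_s(\theta_s)+\sum_{s\sim t}V_{st}(\theta_s,\theta_t)\}$ for a graph of maximal degree at most $L$, where the potentials and their derivatives of order at most two in each variable are continuous and bounded in modulus by $L$;*

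*ii) $\rho_s:=|\mathsf Ee^{i\Theta_s}|\ge1/L$ for all $s$;*

*iii) for all bounded real functions $\varphi_s$ and all $t>0$,*

$$\mathsf P\Big[\Big|\sum_s\{\varphi_s(\Theta_s)-\mathsf E\varphi_s(\Theta_s)\}\Big|\ge t\Big]\le2\exp\Big\{-\frac{t^2}{L\sum_s\|\varphi_s\|_\infty^2}\Big\}.$$

Condition *iii)* expresses weak dependence. It holds under independence and for sufficiently weak couplings (Külske, 2003). When the graph is a path, it follows from *i)*, with a larger $L$, by Azuma's inequality, because the coordinates form a Markov chain with transition densities bounded below.

For example, the chain with $V_s=\kappa\cos\theta_s$ and $V_{s,s+1}=\lambda\cos(\theta_s-\theta_{s+1})$, where $\kappa>0$ and $\lambda\ge0$, is regular with $L$ independent of $d$. Here *ii)* follows from the correlation inequality of Ginibre (1970).

## 3. Convergence rates in fixed dimension

For $\boldsymbol a\in[0,\infty)^d$ write $|\boldsymbol a|=\sum_sa_s$. Inequalities between vectors are coordinatewise.

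**Definition 4. (Effective dimension)** *A signed measure $\nu$ on $[0,1]^d$ is reproducing if*

$$\nu\{\boldsymbol a:\boldsymbol a\ge\boldsymbol b\}=1\qquad\text{for all }\boldsymbol b\ge\boldsymbol 0\text{ with }|\boldsymbol b|<1. \tag{3.1}$$

*The effective dimension $D_d(M)$ is the infimum of $\max\{|\boldsymbol a|:\boldsymbol a\in\operatorname{supp}\nu\}$ over reproducing measures of total variation at most $M$.*

By approximation from below, (3.1) extends to $|\boldsymbol b|=1$. The measure $\nu$ describes how a kernel spreads its mass over bandwidth vectors $(N^{-a_1},\dots,N^{-a_d})$, for a large $N$. Condition (3.1) controls the bias, and $|\boldsymbol a|$ controls the variance.

**Theorem 1.** *Fix $d\geq 1$, $M\ge1$ and a density of mixed order $\beta\le2$. Then, as $n\to\infty$,*

$$\inf_{K\in\mathcal K_M}\mathsf{MISE}_n(K)=n^{-2\beta/\{2\beta+D_d(M)\}+o(1)}. \tag{3.2}$$

*For $\beta>2$, (3.2) holds at every $M>1$ at which $D_d$ is continuous.*

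*Proof.* See Appendix. □

Clearly $D_1(M)=1$, so on the circle the norm has no effect on the exponent when $\beta\le2$. This fails in every higher dimension.

**Theorem 2.** *Let $d\ge2$ and $M\ge1$. Then:*

*i) $D_2(M)=1+1/\lfloor(M+1)/2\rfloor$;*

*ii) $D_d(M)=d$ if $M<(d+1)/(d-1)$, and $D_d(M)\le d-1/2$ otherwise;*

*iii) $cM^{-1/(d-1)}\le D_d(M)-1\le CM^{-1/(d-1)}$, where $c,C$ depend only on $d$.*

*Proof.* See Appendix. □

Hence, for $\beta\le2$, the exponent first improves when the negative mass reaches $1/(d-1)$. Moreover, every finite $M$ is beaten by a power of $n$ by some larger $M$. We have no closed form for $D_d$ when $d\ge3$.

**Remark 1.** *The unrestricted minimizer of (2.1) is $\gamma_{\boldsymbol j}=n|c_{\boldsymbol j}|^2/\{1+(n-1)|c_{\boldsymbol j}|^2\}$ (Watson and Leadbetter, 1963; Di Marzio et al., 2011, Result 1). For a wrapped exponential density with rate $\lambda$ this equals $1/\{1+j^2/(n\lambda^2)\}$, which defines a wrapped Laplace density. Positivity is therefore free at every $n$ for this population. By Theorems 1 and 2, it costs a power of $n$ for the product of two copies.*

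## 4. Negative mass and sample size

From now on $d$ is arbitrary, and constants do not depend on it. For $0<\varepsilon<1$, put

$$n_\varepsilon(M):=\min\{n:\mathsf{TV}_n(K)\le\varepsilon\text{ for some }K\in\mathcal K_M\}.$$

Our lower bounds rest on a simple observation. Shifts outside a small set $Q$ move an observation out of the typical set $A$ of $f$. The useful part of the estimate therefore lives on $n$ translates of $Q$, and these have to cover $A$.

**Lemma 1.** *For any density $f$, measurable sets $A,Q$ and $K\in\mathcal K_M$,*

$$\mathsf{TV}_n(K)\ge\mathsf P(\boldsymbol\Theta\in A)-M\sup_{\boldsymbol y\notin Q}\mathsf P(\boldsymbol\Theta+\boldsymbol y\in A)-n|Q|\sup_Af .$$

*Proof.* See Appendix. □

For the upper bounds, let $W_h$ be the wrapped normal density with Fourier coefficients $e^{-h^2j^2/2}$. For $0\le w\le1/4$ define the circular density

$$k_w:=(1-w)\sum_{l\ge0}w^lW_{h2^{-l}} .$$

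Formally $w=1$ means no smoothing, and we extrapolate to that value. With $w_i=i/(4m)$ for $0\le i<m$, put

$$K_{h,m}:=\sum_{i=0}^{m-1}\alpha_i\,k_{w_i}^{\otimes d},\qquad \alpha_i:=\prod_{r\ne i}\frac{1-w_r}{w_i-w_r}. \tag{4.1}$$

Bias reduction by extrapolation goes back to Schucany and Sommers (1977), and it underlies the twicing of Di Marzio et al. (2011). In (4.1) it is applied to whole products, and in the mixing weight rather than in the bandwidth. Any number of steps can then be used with only two derivatives in each variable.

**Lemma 2.** *Let $f$ satisfy condition i) of Definition 3, and let $0<h\le1$ and $m\ge1$. With $C$ depending only on $L$:*

*i) $\|W_h^{\otimes d}*f-f\|_1\le C\sqrt d\,h^2$ and $\|W_h^{\otimes d}\|_2\le(C/h)^{d/2}$;*

*ii) $K_{h,m}\in\mathcal K_{(8e)^m}$, $\ \|K_{h,m}\|_2\le(8e)^m(C/h)^{d/2}$, and*

$$\|K_{h,m}*f-f\|_1\le2(4/7)^m\exp(Cdh^4).$$

*Proof.* See Appendix. □

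**Theorem 3.** *For $0<\varepsilon<1$ and $L\ge1$ there are $c,C>0$ such that, for every $d$, every regular field with constant $L$, and every $1\le M\le e^d$,*

$$\Big\{\frac{c\,d}{\log(eM)}\Big\}^{d/4}\le n_\varepsilon(M)\le\Big\{\frac{C\,d}{\log(eM)}\Big\}^{d/4}.$$

*The upper bound is attained by a kernel depending only on $d,L,M,\varepsilon$. It holds for every mixture of densities satisfying condition i) of Definition 3.*

*Proof.* See Appendix. □

An exponential sample size is thus sufficient if and only if the kernel may have exponentially large norm. Any norm polynomial in $d$ leaves $\log n_\varepsilon(M)\sim(d/4)\log d$.

**Remark 2.** *The lower bound extends to kernels chosen from the data. Lemma 1 holds for each sample if $\mathsf P(\boldsymbol\Theta+\boldsymbol y\in A)$ is replaced by its empirical version. In the proof of Theorem 3, the sets $A-\boldsymbol y$ are half-spaces in the $2d$ variables $\cos\theta_s,\sin\theta_s$. By the Vapnik–Chervonenkis bound, the replacement costs at most $CM\sqrt{d/n}$ in expectation. So, with suitable constants, every data-driven kernel in $\mathcal K_M$ has expected error above $\varepsilon$ when $CM^2d\le n\le\{cd/\log(eM)\}^{d/4}$.*

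Over a natural nonparametric class, exponential growth cannot be avoided by any method.

**Corollary 1.** *Let $g$ be a positive $C^2$ circular density with nonzero first trigonometric moment, and let $0<\varepsilon<1/4$. Suppose that expected total variation error at most $\varepsilon$ is required for all mixtures of translates of $g^{\otimes d}$. For large $d$, a signed kernel achieves this with $e^{Cd}$ observations, every estimator needs at least $e^{cd}$, and a nonnegative kernel needs at least $(cd)^{d/4}$.*

*Proof.* See Appendix. □

Lemma 1 also has a euclidean consequence that needs neither smoothness nor a Markov structure.

**Corollary 2.** *For $0<\varepsilon<1$ there is $c>0$ such that, for every $d$, every log-concave density on $\mathbb R^d$ and every probability density $K$ on $\mathbb R^d$, $\mathsf{TV}_n(K)\le\varepsilon$ implies $n\ge(cd)^{d/4}$.*

*Proof.* See Appendix. □

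## 5. Bona fide kernel theory

For nonnegative kernels we can find the optimal error at all sample sizes and dimensions at once.

**Theorem 4.** *There are $c,C>0$, depending only on $L$, such that for all $n,d\geq1$ and every regular field with constant $L$,*

$$c\min\{1,\sqrt d\,n^{-2/(d+4)}\}\le\inf_{K\in\mathcal K_1}\mathsf{TV}_n(K)\le C\min\{1,\sqrt d\,n^{-2/(d+4)}\}.$$

*The upper bound is attained by a product of wrapped normal densities.*

*Proof.* See Appendix. □

For a product population we can also identify the constants. Given a positive $C^2$ circular density $g$, put $H:=-\int g\log g$ and

$$\sigma^2:=\inf_{b,\Lambda}\int\frac1{g(\theta)}\Big[\frac{g''(\theta)}2+bg'(\theta)+\int\{g(\theta-y)-g(\theta)\}\Lambda(dy)\Big]^2d\theta. \tag{5.1}$$

The infimum is over real $b$ and finite nonnegative measures $\Lambda$ on $\mathbb T$.

**Theorem 5.** *Let $g$ be a positive $C^2$ circular density with nonzero first trigonometric moment, and let $f=g^{\otimes d}$. Then $\sigma>0$. If $d\to\infty$ and $n^{1/d}/d^{1/4}\to a\in(0,\infty)$, then*

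$$\inf_{K\in\mathcal K_1}\mathsf{TV}_n(K)\longrightarrow2\Phi\big(\pi\sigma e^{2H-1}/a^2\big)-1,$$

*where $\Phi$ is the standard normal distribution function.*

*Proof.* See Appendix. □

The proof shows that product kernels approach this limit. Each factor is a wrapped normal density with a small shift and a small probability of a jump.

**Remark 3.** *By convexity, for symmetric $g$ the infimum in (5.1) is attained at $b=0$, $\Lambda=0$ if and only if $J(y):=\int (g''/g)(\theta)\,g(\theta-y)d\theta\ge0$ for all $y$. Let $A_j(\kappa)$ be the $j$th cosine moment of the von Mises density with concentration $\kappa$. For this density*

$$J(y)=\kappa A_1(\kappa)(1-\cos y)+\tfrac12\kappa^2A_2(\kappa)(1-\cos2y)\ge0 .$$

*So the wrapped normal kernel is asymptotically the best of all nonnegative kernels, and $4\sigma^2=\kappa A_1(\kappa)+2\kappa^2A_2(\kappa)$. For $g\propto\exp(\tau\cos\theta+\cos2\theta)$, however, $J(\pi)=\tau^2\{1-3A_1(1)\}+O(\tau^3)$, which is negative for small $\tau\neq0$. In that case an antipodal bump in the kernel lowers the constant.*

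## Appendix

**Proof of Theorem 1** *Upper bound.* Let $G$ be an even Schwartz function on $\mathbb R$ whose Fourier transform $\psi$ satisfies $\psi(0)=1$ and $\psi'(t)=O(|t|^{q-1})$, for some $q\ge\beta$.

If $\beta\le2$, take the standard normal density $\phi$ and $q=2$. If $\beta>2$, take an even integer $q\ge\beta$. For $r=2,4,\dots,q-2$, choose even Schwartz functions $G_r$ with $\int x^iG_r=\mathbb 1\{i=r\}$ for $0\le i<q$. Put

$$G=\phi-\sum_r\mu_r\lambda^{-r-1}G_r(\cdot/\lambda),$$

where $\mu_r$ is the $r$th moment of $\phi$. The moments of $G$ of orders $1,\dots,q-1$ vanish, and $\int|G|\to1$ as $\lambda\to\infty$.

Let $G^{(h)}$ be the circular kernel with coefficients $\psi(jh)$. For $h\le1$ we have $\|G^{(h)}\|_1\le\int|G|$ and $\|G^{(h)}\|_2^2\le C/h$. Let $\nu$ be reproducing, with total variation at most $M'$ and support in $\{|\boldsymbol a|\le D\}$. For $N\ge2$ define

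$$K=\int\bigotimes_{s}G^{(N^{-a_s})}\,\nu(d\boldsymbol a).$$

Then $\int K=1$, $\|K\|_1\le M'(\int|G|)^d$ and $\|K\|_2^2\le CN^D$.

To bound the bias, let $\zeta_j$ be the signed measure on $[0,\infty)$ with $\zeta_j[0,a]=\psi(jN^{-a})$. It has mass one and total variation at most $C$, and $|\zeta_j|(a,\infty)\le C(|j|N^{-a})^q$. Hence, for fixed $0<p<\beta$,

$$\int N^{pb}\,|\zeta_j|(db)\le C(1+|j|)^p .$$

With $\zeta_{\boldsymbol j}=\bigotimes_s\zeta_{j_s}$, Fubini's theorem gives $\gamma_{\boldsymbol j}=\int\nu\{\boldsymbol a\ge\boldsymbol b\}\,\zeta_{\boldsymbol j}(d\boldsymbol b)$. By (3.1) and Markov's inequality,

$$|1-\gamma_{\boldsymbol j}|\le(1+M')\,|\zeta_{\boldsymbol j}|\{|\boldsymbol b|\ge1\}\le CN^{-p}\prod_s(1+|j_s|)^p .$$

Since $p<\beta$, (2.1) yields $\mathsf{MISE}_n(K)\le C(N^{-2p}+N^D/n)$. Take $N=n^{1/(2p+D)}$, and then let $p\uparrow\beta$ and $D\downarrow D_d(M')$. For $\beta\le2$ we may take $M'=M$. For $\beta>2$ any $M'\in[1,M)$ is allowed, and we let $M'\uparrow M$.

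*Lower bound.* Let $D>0$, and suppose that $K_n\in\mathcal K_M$ satisfies $\mathsf{MISE}_n(K_n)\le n^{-2\beta/(2\beta+D)}$ along a subsequence. It suffices to show that $D\ge D_d(M)$. Put $N=n^{1/(2\beta+D)}$. By (2.1),

$$\sum_{\boldsymbol j}|1-\gamma_{\boldsymbol j}|^2|c_{\boldsymbol j}|^2\le N^{-2\beta},\qquad\|K_n\|_2^2\le N^D+M^2\|f\|_2^2. \tag{A.1}$$

Map $\mathbb T^d$ into $[0,1]^d$ by $a_s(\boldsymbol y)=\min\{1,\log(\pi/|y_s|)/\log N\}$. Along a further subsequence, the images of $K_nd\boldsymbol y$ and $|K_n|d\boldsymbol y$ converge weakly to measures $\nu$ and $\bar\nu$. These satisfy $|\nu|\le\bar\nu$, and $\bar\nu$ has mass at most $M$.

Given $\eta>0$, choose $r<1$ with $r(D+\eta)>D$. The set $\{\boldsymbol y:|\boldsymbol a(\boldsymbol y)|>D+\eta\}$ has volume at most

$$N^{-r(D+\eta)}\int\prod_s(\pi/|y_s|)^r\,d\boldsymbol y=o(N^{-D}).$$

By (A.1) and the Cauchy–Schwarz inequality, the integral of $|K_n|$ over this set tends to zero. Thus $\nu$ is supported in $\{|\boldsymbol a|\le D\}$.

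Now take $\boldsymbol b\ge\boldsymbol0$ with $|\boldsymbol b|<1$ such that, for each $s$, either $b_s=0$ or $\bar\nu\{a_s=b_s\}=0$. Put $m_s=\lceil N^{b_s}\rceil$, and consider the normalized Fejér product

$$P(\boldsymbol y)=\prod_s\Big\{\frac{\sin(m_sy_s/2)}{m_s\sin(y_s/2)}\Big\}^2 .$$

Each factor lies in $[0,1]$, and equals one if $b_s=0$. If $b_s>0$, then for each $\eta>0$ the factor tends uniformly to one on $\{a_s\ge b_s+\eta\}$ and to zero on $\{a_s\le b_s-\eta\}$. Therefore $\int K_nP\to\nu\{\boldsymbol a\ge\boldsymbol b\}$.

The Fourier coefficients $p_{\boldsymbol j}$ of $P$ are nonnegative, even and sum to one. They vanish unless $|j_s|<m_s$ for all $s$, and are at most $\prod_sm_s^{-1}$. Definition 2 thus gives $p_{\boldsymbol j}\le C(\prod_sm_s)^{2\beta}|c_{\boldsymbol j}|^2$. By Jensen's inequality and (A.1),

$$\Big|1-\int K_nP\Big|^2\le\sum_{\boldsymbol j}p_{\boldsymbol j}|1-\gamma_{\boldsymbol j}|^2\le CN^{2\beta(|\boldsymbol b|-1)}\to0 .$$

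This proves (3.1) for such $\boldsymbol b$. Every other $\boldsymbol b$ in (3.1) is an increasing limit of such points. So $\nu$ is reproducing, and $D\ge D_d(M)$. □

**Proof of Theorem 2** A reproducing measure has mass one. If its total variation is at most $M$, its positive part therefore has mass at most $(M+1)/2$.

For an integer $k\ge1$, there are $\binom{k+d-1}{d-1}$ points $\boldsymbol b\ge\boldsymbol0$ in $k^{-1}\mathbb Z^d$ with $|\boldsymbol b|=1$. A point $\boldsymbol a$ that dominates two of them has $|\boldsymbol a|\ge1+1/k$. If $\nu$ is supported in $\{|\boldsymbol a|<1+1/k\}$, the corresponding sets $\{\boldsymbol a\ge\boldsymbol b\}$ are disjoint on its support, and each has mass one. Hence

$$\binom{k+d-1}{d-1}>\frac{M+1}2\quad\Longrightarrow\quad D_d(M)\ge1+\frac1k .$$

This gives the lower bounds in *i)* and *iii)*.

For the upper bounds we use the construction of Smolyak (1963). Put $\tau_1=\delta_{1/k}$ and $\tau_l=\delta_{l/k}-\delta_{(l-1)/k}$ for $2\le l\le k$, and let

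$$\nu=\sum_{\boldsymbol l\ge\boldsymbol 1,\ |\boldsymbol l|\le k+d-1}\ \bigotimes_s\tau_{l_s}.$$

For $b\in[0,1]$, the value $\tau_l[b,1]$ is one when $l=\max\{1,\lceil kb\rceil\}$ and zero otherwise. This index satisfies $l-1\le kb$. If $|\boldsymbol b|<1$, the resulting multi-index has $|\boldsymbol l|<k+d$, so $\nu$ is reproducing. Its support lies in $\{|\boldsymbol a|\le1+(d-1)/k\}$.

The mass of $\nu$ at $\boldsymbol l/k$ is

$$\sum_{\boldsymbol e\in\{0,1\}^d}(-1)^{|\boldsymbol e|}\,\mathbb 1\{|\boldsymbol l+\boldsymbol e|\le k+d-1\},$$

which vanishes unless $k\le|\boldsymbol l|\le k+d-1$. So the total variation is at most $Ck^{d-1}$. It equals $1$ when $k=1$, and $2k-1$ when $d=2$. This proves *i)* and *iii)*.

For *ii)*, each set $\{a_s=1\}$ has mass one. If $\boldsymbol1\notin\operatorname{supp}\nu$, every point of the support lies in at most $d-1$ of these sets. Then $d\le(d-1)(M+1)/2$, that is, $M\ge(d+1)/(d-1)$.

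Conversely, put mass $1/(d-1)$ at each of the $d$ points with one coordinate $1/2$ and the others $1$. Put mass $-1/(d-1)$ at $(1/2,\dots,1/2)$. When $|\boldsymbol b|<1$, either no coordinate or exactly one coordinate of $\boldsymbol b$ exceeds $1/2$, and (3.1) holds in both cases. □

**Proof of Lemma 1** Let $B=A\setminus\bigcup_\ell(\boldsymbol\Theta_\ell+Q)$. Since $\int\hat f_K=1$, we have $\frac12\|\hat f_K-f\|_1\ge\int_B(f-\hat f_K)$. Now $\int_Bf\ge\mathsf P(\boldsymbol\Theta\in A)-n|Q|\sup_Af$, and

$$\int_B\hat f_K\le\int_{Q^c}|K(\boldsymbol y)|\ \frac1n\sum_\ell\mathbb 1\{\boldsymbol\Theta_\ell+\boldsymbol y\in A\}\,d\boldsymbol y .$$

Taking expectations completes the proof. □

**Proof of Lemma 2** Since $\|W_h\|_\infty\le C/h$, we have $\|k_w\|_2^2\le\|k_w\|_\infty\le C/h$ for $0\le w\le1/4$. The Lagrange weights satisfy $\sum_i\alpha_i=1$ and

$$\sum_i|\alpha_i|\le\sum_i\frac{(4m)^{m-1}}{i!\,(m-1-i)!}=\frac{(8m)^{m-1}}{(m-1)!}\le(8e)^m .$$

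This proves the bounds on the norms of the kernels.

For $S\subset\{1,\dots,d\}$, let $\bar S$ consist of $S$ and its neighbours, so that $|\bar S|\le(L+1)|S|$. Each variable occurs in at most $L+1$ factors of $f$, so Leibniz's rule gives $|\prod_{s\in S}\partial_s^2f|\le C^{|S|}f$. If $\boldsymbol y$ vanishes outside $S$, the ratio $f(\boldsymbol\theta+\boldsymbol y)/f(\boldsymbol\theta)$ is at most $C^{|S|}$, and it depends on $\boldsymbol\theta$ only through the coordinates in $\bar S$. Consequently, a product of symmetric second differences of $f$, with steps $y_s$ for $s\in S$, is bounded in modulus by $f\prod_{s\in S}Cy_s^2$.

Let $\Delta_{s,l}$ be convolution with $W_{h2^{-l}}$ in the $s$th variable, minus the identity. Since $W_h$ is even, this is an average of halved second differences. Therefore

$$\Big|\prod_{s\in S}\Delta_{s,l_s}f\Big|\le f\prod_{s\in S}Ch^24^{-l_s}.$$

For complex $w$ with $|w|<4$ we may thus define

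$$f_S(w)=(1-w)^{|S|}\sum_{\boldsymbol l\in\{0,1,\dots\}^S}w^{|\boldsymbol l|}\prod_{s\in S}\Delta_{s,l_s}f,\qquad F(w)=\sum_Sf_S(w),$$

with $f_\emptyset=f$. The map $F$ is analytic with values in $L_1$. It satisfies $F(1)=f$, and $F(w)=k_w^{\otimes d}*f$ for $0\le w\le1/4$. For $|w|\le2$ we have $|f_S(w)|\le x^{|S|}f$, where $x=Ch^2$.

The function $f_S$ integrates to zero in each variable $\theta_s$ with $s\in S$, while $f_{S'}/f$ depends only on the coordinates in $\bar S'$. So $\int f_S\overline{f_{S'}}/f=0$ unless $S\subset\bar S'$ and $S'\subset\bar S$. For the remaining pairs use $x^{|S|+|S'|}\le(x^{2|S|}+x^{2|S'|})/2$. For $|w|\le2$ this gives

$$\|F(w)\|_1^2\le\int\frac{|F(w)|^2}f\le\sum_S2^{|\bar S|}x^{2|S|}\le(1+2^{L+1}x^2)^d\le e^{Cdh^4}. \tag{A.2}$$

At $w=0$ we obtain $\|F(0)-f\|_1^2\le\int F(0)^2/f-1\le e^{Cdh^4}-1$. Together with $\|F(0)-f\|_1\le2$, this proves *i)*.

With $\omega(w)=\prod_i(w-w_i)$, Hermite's remainder formula reads

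$$F(1)-\sum_i\alpha_iF(w_i)=\frac1{2\pi i}\oint_{|w|=2}\frac{\omega(1)F(w)}{\omega(w)(w-1)}\,dw .$$

Here $|\omega(1)|\le1$, and on the contour $|\omega(w)|\ge(7/4)^m$ and $|w-1|\geq1$. So (A.2) gives *ii)*. □

**Proof of Theorem 3** *Lower bound.* Translating $f$ changes neither the risks nor Definition 3, so assume that $\mathsf Ee^{i\Theta_s}=\rho_s$. Put

$$T(\boldsymbol\theta)=\sum_s(\cos\theta_s-\rho_s),\qquad U(\boldsymbol y)=\sum_s\rho_s(1-\cos y_s).$$

Then $\mathsf ET(\boldsymbol\Theta+\boldsymbol y)=-U(\boldsymbol y)$. By condition *ii)*, the set $\{U\le t\}$ lies in a euclidean ball of radius $C\sqrt t$. By condition *i)*, $\|f\|_\infty\le C^d$. Hence

$$\|f\|_\infty\,|\{U\le t\}|\le(Ct/d)^{d/2}\qquad(t>0). \tag{A.3}$$

Apply Lemma 1 with $A=\{T\ge-t\}$, $Q=\{U\le2t\}$ and $t^2=Ld\log\{8M/(1-\varepsilon)\}$. By condition *iii)*, $\mathsf P(\boldsymbol\Theta\notin A)$ is at most $(1-\varepsilon)/(4M)$, and so is $\mathsf P(\boldsymbol\Theta+\boldsymbol y\in A)$ for every $\boldsymbol y\notin Q$. Thus $\mathsf{TV}_n(K)\le\varepsilon$ forces $n(Ct/d)^{d/2}\ge(1-\varepsilon)/2$, which is the stated bound.

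*Upper bound.* Let $m=\lfloor\log M/\log(8e)\rfloor$, so that $m\le d$.

If $2(2/3)^m\le\varepsilon$, take $K=K_{h,m}$ with $h^4=c_0m/d$. For a small enough $c_0=c_0(L)\le1$, Lemma 2 gives $\|K*f-f\|_1\le2(2/3)^m\le\varepsilon$. By (2.2), any $n\ge\varepsilon^{-2}M^2(C/h)^d$ then suffices. This has the stated form, because $M\le e^d$ and $m\ge c\log(eM)$.

Otherwise $M$ is bounded in terms of $\varepsilon$. We then argue in the same way with $K=W_h^{\otimes d}$ and $h^2=c\varepsilon/\sqrt d$.

In both cases the bound (2.2) is convex in $f$, so it extends to mixtures. □

**Proof of Corollary 1** All translates of $g^{\otimes d}$ are regular fields with a common $L$. The statements on kernels therefore follow from Theorem 3.

For general estimators, note that $\varrho=\int\{g(\theta)g(\theta+\pi)\}^{1/2}d\theta<1$. Let $m=\lceil e^{c_1d}\rceil$, with $c_1>0$ so small that $m\varrho^{d/4}\to0$. Reducing $c_1$ if necessary, the Gilbert–Varshamov bound gives $2m$ points of $\{0,\pi\}^d$ at mutual Hamming distance at least $d/4$. Let $f_1,\dots,f_{2m}$ be the corresponding translates.

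Partition $\mathbb T^d$ according to which $f_i$ is largest. Each $f_i$ has mass at most $2m\varrho^{d/4}=o(1)$ outside its own cell. For $\boldsymbol\tau\in\{0,1\}^m$ put $f_{\boldsymbol\tau}=m^{-1}\sum_kf_{2k-\tau_k}$. If $\boldsymbol\tau$ and $\boldsymbol\tau'$ differ in $r$ places, the total variation distance between $f_{\boldsymbol\tau}$ and $f_{\boldsymbol\tau'}$ lies between $\{1-o(1)\}r/m$ and $r/m$. By Assouad's lemma, every estimator has worst-case expected error at least $\{1-o(1)\}(1-n/m)/4$. Hence $n\ge cm$. □

**Proof of Corollary 2** Lemma 1 holds unchanged on $\mathbb R^d$ with Lebesgue measure. By affine invariance, assume that $\boldsymbol X\sim f$ has mean zero and identity covariance. For such log-concave densities, $\|f\|_\infty\le C^d$ (Klartag and Lehec, 2025a) and $\mathsf{Var}\|\boldsymbol X\|^2\le Cd$ (Klartag and Lehec, 2025b), with $C$ absolute.

For $\lambda\ge1$, take $A=\{\|\boldsymbol x\|^2\le d+\lambda\sqrt d\}$ and $Q=\{\|\boldsymbol y\|^2\le2\lambda\sqrt d\}$. The variable $\|\boldsymbol X+\boldsymbol y\|^2$ has mean $d+\|\boldsymbol y\|^2$ and variance at most $C(d+\|\boldsymbol y\|^2)$. Chebyshev's inequality and Lemma 1 give

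$$\mathsf{TV}_n(K)\ge1-C/\lambda-n(C\lambda/\sqrt d)^{d/2}.$$

Now choose $\lambda$ with $C/\lambda\le(1-\varepsilon)/2$. □

**Proof of Theorem 4** Put $x=n^{-2/(d+4)}$. For the upper bound take $K=W_h^{\otimes d}$ with $h=Cn^{-1/(d+4)}$, where $C$ is the constant of Lemma 2. If $h\le1$, then (2.2) gives $\mathsf{TV}_n(K)\le C'\sqrt d\,x$. If $h>1$, then $x\ge c$ and the trivial bound $\mathsf{TV}_n(K)\le1$ suffices.

For the lower bound, let $K\in\mathcal K_1$ and $\varepsilon=\mathsf{TV}_n(K)$. By Jensen's inequality, $\mathsf{TV}_n(K)$ is nonincreasing in $n$, so we may assume that $n\ge100$. Also by Jensen's inequality, $\|K*f-f\|_1\le2\varepsilon$, and hence $\mathsf E\|\hat f_K-K*f\|_1\le4\varepsilon$.

*Step 1: small bias forces $K$ to concentrate.* Centre $f$ and define $T,U$ as in the proof of Theorem 3. Let $\boldsymbol Y\sim K$ be independent of $\boldsymbol\Theta$. Testing $K*f-f$ against $e^{i\theta_s}$ gives

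$$\mathsf E(1-\cos Y_s)\le2L\varepsilon,\qquad|\mathsf E\sin Y_s|\le2L\varepsilon. \tag{A.4}$$

Write $T(\boldsymbol\Theta+\boldsymbol Y)/\sqrt d=Z-u+R$, where $Z=T(\boldsymbol\Theta)/\sqrt d$, $u=U(\boldsymbol Y)/\sqrt d$ and

$$R=-d^{-1/2}\sum_s\{(\cos\Theta_s-\rho_s)(1-\cos Y_s)+\sin\Theta_s\sin Y_s\}.$$

Condition *iii)* implies $\mathsf{Var}\sum_s\varphi_s(\Theta_s)\le2L\sum_s\|\varphi_s\|_\infty^2$. Using this, (A.4) and the identity $(1-\cos y)^2+\sin^2y=2(1-\cos y)$, we get

$$\mathsf EZ^2\le C,\qquad\mathsf ER^2\le C\varepsilon,\qquad\mathsf E\{\mathsf E(R\mid\boldsymbol\Theta)^2\}\le C\varepsilon^2 .$$

Let $\Psi=\arctan$ and $v=\mathsf E\min(u,1)$. Taylor's theorem gives

$$|\Psi(Z-u+R)-\Psi(Z-u)-\Psi'(Z)R|\le R^2+\min(u,1)|R| .$$

Conditioning on $\boldsymbol\Theta$ shows that $|\mathsf E\Psi'(Z)R|\le C\varepsilon$. The bound on the bias gives $|\mathsf E\Psi(Z-u+R)-\mathsf E\Psi(Z)|\le\pi\varepsilon$. Finally, $Z$ has bounded second moment and is independent of $u\ge0$, so $\mathsf E\{\Psi(Z)-\Psi(Z-u)\}\ge cv$.

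Combining these bounds gives $cv\le C\varepsilon+C\sqrt{v\varepsilon}$, and so $v\le C_0\varepsilon$. If $2C_0\varepsilon\ge1$, there is nothing to prove. Otherwise, by Markov's inequality and (A.3), the set $Q=\{U\le2C_0\varepsilon\sqrt d\}$ satisfies

$$\int_QK\ge\tfrac12,\qquad\|f\|_\infty|Q|\le(C_1\varepsilon/\sqrt d)^{d/2}.$$

*Step 2: concentration forces variation.* Fix $\boldsymbol\theta$, and put $X_\ell=K(\boldsymbol\theta-\boldsymbol\Theta_\ell)$ and $I_\ell=\mathbb 1\{\boldsymbol\theta-\boldsymbol\Theta_\ell\in Q\}$. Symmetrization and Khintchine's inequality give

$$2\,\mathsf E\Big|\sum_\ell(X_\ell-\mathsf EX_\ell)\Big|\ge2^{-1/2}\,\mathsf E\Big(\sum_\ell X_\ell^2\Big)^{1/2}-\sqrt n\,\mathsf EX_1 .$$

By the Cauchy–Schwarz and Jensen inequalities,

$$\mathsf E\Big(\sum_\ell X_\ell^2\Big)^{1/2}\ge n\,\mathsf E\frac{X_1I_1}{(1+\sum_{\ell\ge2}I_\ell)^{1/2}}\ge\frac{n\,\mathsf EX_1I_1}{(1+n\|f\|_\infty|Q|)^{1/2}} .$$

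Dividing by $n$ and integrating over $\boldsymbol\theta$, we obtain

$$\{1+n(C_1\varepsilon/\sqrt d)^{d/2}\}^{-1/2}\le24\varepsilon+3/\sqrt n. \tag{A.5}$$

Suppose that $\varepsilon\le c\min\{1,\sqrt d\,x\}$ with $c\le1$. Since $nx^{d/2}=x^{-2}$, the left side of (A.5) is at least $2^{-1/2}\min\{1,(C_1c)^{-d/4}x\}$. The right side is at most $\min\{24c+0.3,\,27\sqrt d\,x\}$. For a small enough $c$, independent of $d$, this is a contradiction. □

**Proof of Theorem 5** Put $t=2\pi e^{2H-1}/a^2$, so that the claimed limit is $2\Phi(\sigma t/2)-1$. Translate $g$ so that $\int e^{i\theta}g=\rho>0$.

*Step 1: duality.* In $L_2(g)$, let $v_0=g''/(2g)$. Let $\mathcal C$ be the closed convex cone generated by $\pm g'/g$ and the functions $g(\cdot-y)/g-1$, $y\in\mathbb T$. Let $v$ be the element of least norm in $v_0+\mathcal C$. Then $\|v\|=\sigma$ and $\int vg=0$. The optimality conditions for projection on a cone give

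$$\langle v,z\rangle\ge0\quad(z\in\mathcal C),\qquad\langle v,v_0\rangle=\sigma^2 .$$

Since $\langle-\cos,v_0+z\rangle\ge\rho/2$ for all $z\in\mathcal C$, we have $\sigma>0$.

For $\eta>0$, put $\varphi=-v+\eta\cos$ and

$$u(y)=\int\varphi(\theta)\{g(\theta)-g(\theta-y)\}d\theta .$$

Then $u$ is $C^2$, $u(0)=0$ and $u(y)\ge\eta\rho(1-\cos y)$. Moreover $u(y)\sim qy^2$ as $y\to0$, where $q=\sigma^2+\eta\rho/2$. Let $\varsigma$ be the standard deviation of $\varphi$ under $g$. As $\eta\to0$, $q/\varsigma\to\sigma$.

*Step 2: lower bound.* Fix a small $\eta$ and $0<t'<t$. Put $T(\boldsymbol\theta)=\sum_s\{\varphi(\theta_s)-\int\varphi g\}$ and $U(\boldsymbol y)=\sum_su(y_s)$. We apply Lemma 1 with

$$A=\{T\ge-qt'\sqrt d/2\}\cap\{\log f\le-dH+d^{2/3}\},\qquad Q=\{U\le qt'\sqrt d\}.$$

With $\lambda=\sqrt d/(2qt')$, Markov's inequality and Laplace's method give

$$|Q|\le e^{d/2}\Big(\int e^{-\lambda u}\Big)^d=\Big[\frac{\{1+o(1)\}\,e\,t'}{2\pi\sqrt d}\Big]^{d/2}.$$

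Hence $\limsup(n|Q|\sup_Af)^{1/d}\le(t'/t)^{1/2}<1$. By the central limit theorem, $\mathsf P(\boldsymbol\Theta\in A)\to\Phi\{qt'/(2\varsigma)\}$.

For $\boldsymbol y\notin Q$, write $T(\boldsymbol\Theta+\boldsymbol y)=T(\boldsymbol\Theta)-U(\boldsymbol y)+R$. Then $R$ is centred, and

$$\mathsf{Var}\,R\le\|g\|_\infty\sum_s\|\varphi(\cdot+y_s)-\varphi\|_2^2 .$$

Translation is continuous in $L_2$, and $u$ is positive away from zero. So for each $\delta>0$ we have $\mathsf{Var}\,R\le\delta d+C_\delta U(\boldsymbol y)$. It follows that $R/U(\boldsymbol y)\to0$ in probability, uniformly in $\boldsymbol y\notin Q$. Consequently

$$\limsup_{d\to\infty}\ \sup_{\boldsymbol y\notin Q}\mathsf P(\boldsymbol\Theta+\boldsymbol y\in A)\le1-\Phi\{qt'/(2\varsigma)\}.$$

Lemma 1 gives $\liminf\inf_K\mathsf{TV}_n(K)\ge2\Phi\{qt'/(2\varsigma)\}-1$. Now let $\eta\downarrow0$ and $t'\uparrow t$.

*Step 3: upper bound.* Fix $t'>t$, $b$ and $\Lambda$, and put $h^2=t'/\sqrt d$. Let $zg$ denote the expression in square brackets in (5.1). Let $k$ be the convolution of $W_h$, the point mass at $-bh^2$, and the measure $\{1-h^2\Lambda(\mathbb T)\}\delta_0+h^2\Lambda$, which is a probability for large $d$. Take $K=k^{\otimes d}$.

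Uniformly on $\mathbb T$, we have $k*g=g\{1+h^2z+o(h^2)\}$. So under $f$, $\log\{(K*f)/f\}$ converges in law to $\mathcal N(-\tau^2/2,\tau^2)$, where $\tau=t'\|z\|_{L_2(g)}$. Therefore $\frac12\|K*f-f\|_1\to2\Phi(\tau/2)-1$.

It remains to show that $\mathsf E\|\hat f_K-K*f\|_1\to0$. We use the soft covering argument of information theory (Han and Verdú, 1993). Convolution with a probability measure contracts $L_1$, so it suffices to treat $K_0=W_h^{\otimes d}$.

Let $\boldsymbol\xi$ be standard normal in $\mathbb R^d$, and let $\delta>0$. Let $K_1\le K_0$ be the sub-probability density of $h\boldsymbol\xi$ on the event $\{\|\boldsymbol\xi\|^2\ge(1-\delta)d,\ \max_s|h\xi_s|<\pi\}$. Then $\int K_1\to1$ and

$$K_1\le\Gamma:=(2\pi e^{\delta-1}/h^2)^{d/2}.$$

The set $B=\{\log f\ge-d(H+\delta)\}$ has volume at most $e^{d(H+\delta)}$. Since $W_h*g\to g$ uniformly, Chebyshev's inequality gives $\int_BK_0*f\to1$. Splitting off $K_0-K_1$ and $B^c$, and applying the Cauchy–Schwarz inequality on $B$, we get

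$$\mathsf E\|\hat f_{K_0}-K_0*f\|_1\le2\int(K_0-K_1)+2\int_{B^c}K_0*f+(|B|\,\Gamma/n)^{1/2}.$$

Now $\limsup(|B|\Gamma/n)^{1/d}\le e^{3\delta/2}(t/t')^{1/2}$, which is less than one for small $\delta$. So all three terms tend to zero. Finally let $t'\downarrow t$, and take the infimum over $b$ and $\Lambda$. □

## References

Biroli, G. and Mézard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

Devroye, L. and Penrod, C.S. (1984). Distribution-free lower bounds in density estimation. *The Annals of Statistics*, **12**, 1250–1262.

Di Marzio, M., Panzera, A. and Taylor, C.C. (2011). Kernel density estimation on the torus. *Journal of Statistical Planning and Inference*, **141**, 2156–2173.

Dũng, D., Temlyakov, V. and Ullrich, T. (2018). *Hyperbolic Cross Approximation.* Birkhäuser, Cham.

Epanechnikov, V.A. (1969). Non-parametric estimation of a multivariate probability density. *Theory of Probability and its Applications*, **14**, 153–158.

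Ginibre, J. (1970). General formulation of Griffiths' inequalities. *Communications in Mathematical Physics*, **16**, 310–328.

Han, T.S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Transactions on Information Theory*, **39**, 752–772.

Holmström, L. and Klemelä, J. (1992). Asymptotic bounds for the expected $L^1$ error of a multivariate kernel density estimator. *Journal of Multivariate Analysis*, **42**, 245–266.

Kazashi, Y. and Nobile, F. (2021). Density estimation in RKHS with application to Korobov spaces in high dimensions. arXiv:2108.12699.

Klartag, B. and Lehec, J. (2025a). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, **35**.

Klartag, B. and Lehec, J. (2025b). Thin-shell bounds via parallel coupling. arXiv:2507.15495.

Külske, C. (2003). Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Communications in Mathematical Physics*, **239**, 29–51.

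McDonald, D.J. (2017). Minimax density estimation for growing dimension. In *Proceedings of the 20th International Conference on Artificial Intelligence and Statistics*.

Schucany, W.R. and Sommers, J.P. (1977). Improvement of kernel type density estimators. *Journal of the American Statistical Association*, **72**, 420–423.

Scott, D.W. and Wand, M.P. (1991). Feasibility of multivariate density estimates. *Biometrika*, **78**, 197–205.

Silverman, B.W. (1986). *Density Estimation for Statistics and Data Analysis.* Chapman and Hall, London.

Smolyak, S.A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, **4**, 240–243.

Tsuruta, Y. (2026). Wrapped flat-top kernel density estimation with circular data. arXiv:2603.01402.

Watson, G.S. and Leadbetter, M.R. (1963). On the estimation of the probability density, I. *The Annals of Mathematical Statistics*, **34**, 480–491.
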